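# Online Fine-Tuning of Diffusion Models That Leak

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fine-tuning of diffusion models uses an uncertainty bonus to explore and a KL penalty to keep samples feasible. Existing guarantees identify the feasible set with the support of the pre-trained model. A trained model, however, leaks some probability onto infeasible designs. We ask whether a model that can be safely fine-tuned on every candidate reward can also be used to learn which reward is the true one. For the usual recipe, which fits a surrogate reward to the data and fine-tunes on it, the answer is no. Whatever the bonus, an exponentially small leak can force linear regret for exponentially many rounds. We give an algorithm with polylogarithmic regret on the same instances, and we determine the price of leakage for linear rewards. Suppose the infeasible fraction stays below $\varepsilon$ when the KL weight $\alpha$ is divided by $L$. Then leakage adds $\alpha(\varepsilon K)^{1/L}$ to the regret on feasible samples over $K$ rounds, up to dimension and logarithmic factors. A lower bound shows that the exponent $1/L$ is optimal for every $L\ge1$.

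## 1 Introduction

Diffusion models are used to propose molecules, proteins and images whose quality can be measured only through costly feedback. Most points of these design spaces are infeasible, and querying one wastes an experiment. Uehara et al. (2024) address this with SEIKO, which repeatedly fine-tunes a pre-trained model on an estimated reward plus an uncertainty bonus. KL regularization keeps each iterate inside the support of the pre-trained model, so the reward model needs to be correct only there.

That argument takes the support to be the feasible set. But an SDE with bounded drift and nondegenerate noise has full support, and trained models do produce invalid samples. A more realistic premise is that fine-tuning on any reward in the model class gives *mostly* feasible samples. This suffices for deployment once the reward is known. Does it suffice for exploration?

The difficulty is that errors of a generative model may be scattered over many feature directions. No single linear reward amplifies them much, whereas an uncertainty bonus amplifies them all at once. A rare, valuable and feasible region can then be lost among them.

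We measure robustness by a *margin* $L\ge1$: fine-tuned models remain $(1-\varepsilon)$-feasible when the KL weight is lowered from $\alpha$ to $\alpha/L$. The feasible set is otherwise arbitrary and unknown. For $d$-dimensional linear rewards, our contributions are as follows.

**(a)** We propose TRIO, whose iterates are all $(1-\varepsilon)$-feasible. Its regret on feasible samples is
$$\tilde O\big(L^2d^2/\alpha+\alpha d^{1-1/L}(\varepsilon K)^{1/L}\big)$$
for any $\varepsilon$ bounded away from one.

**(b)** We prove that the term $\alpha(\varepsilon K)^{1/L}$ is necessary. Thus a $\sqrt K$ rate at KL weight $\alpha$ requires, in general, a model that is still reliable at weight $\alpha/2$.

**(c)** We show that methods which build their surrogate from the collected data alone pay a factor $\exp(\Theta(d/L^2))$ when $d/L^2\lesssim1/\alpha$. This class includes SEIKO with any uncertainty oracle. Such methods need a margin of about $\sqrt d$, while a constant margin suffices for TRIO.

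## 2 Related Works

**Online KL-regularized learning.** The closest work is Uehara et al. (2024), which gives cumulative regret $\tilde O(d\sqrt K)$ for linear rewards. Zhao et al. (2025) obtain logarithmic regret, of order $\tilde O(d^2/\alpha)$ in the linear case. Ji et al. (2026) give nearly matching bounds for multi-armed bandits. These results require a correct reward model on the whole support. Hong et al. (2026) allow a pointwise model error $\zeta$ and pay a term proportional to $K\zeta^2$. In our setting $\zeta$ can be of order one however small the leak is. Our bound recovers the rate of Zhao et al. when $\varepsilon=0$, and Theorem 4 applies to their algorithm and to that of Hong et al.

**The role of the base model.** It is known that a KL penalty may fail to prevent exploitation of a flawed base model (Cohen et al., 2024). Here every candidate reward is safe to optimize, and the failure comes from exploration alone. Foster et al. (2025) show that poor coverage makes exploration expensive for a learner that samples from linear softmax policies. Our Theorem 4 allows arbitrary surrogates, so leakage is essential to it. Value-biased methods (Xie et al., 2024; Cen et al., 2024) consult the base model when choosing a reward, as TRIO does, but assume realizability everywhere.

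**Learning with invalid samples.** Hanneke et al. (2018) learn generative models from positive examples and an invalidity oracle, without rewards. Their needle-in-a-haystack examples, and their mixtures with truncated importance weights, are precursors of devices used here. Constrained Bayesian optimization (Perrone et al., 2019) and safe linear bandits (Gangrade et al., 2022) learn a model of the constraint. We assume no such model.

**Algorithmic ingredients.** Our weight update is Prod with multiple learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Extrapolating between two models is familiar from classifier-free guidance (Ho and Salimans, 2022). Moitra et al. (2026) use mixtures of linear tilts to sample from quadratic tilts. The bonus in Theorem 5 averages over the perturbations used in linear Thompson sampling (Abeille and Lazaric, 2017).

## 3 Preliminaries

**Bandits.** In round $i\in[K]$, the learner chooses a distribution $p^{(i)}$ on a design space $\mathcal X$ and queries $x_i\sim p^{(i)}$.

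**Diffusion Models.** The pre-trained model is an SDE $dx_t=f^{\rm pre}(t,x_t)dt+\sigma(t)dw_t$ with terminal law $\mu$. Fix $\alpha\in(0,1]$. *Fine-tuning on a surrogate* $h$ means choosing the drift and initial law to maximize $\mathbb E[h(x_T)]$ minus $\alpha$ times the path KL divergence to the pre-trained process. By Theorem 1 of Uehara et al. (2024), the resulting terminal law is
$$p[W](dx)\propto W(x)\,\mu(dx),\qquad W=e^{h/\alpha}.$$
As in their analysis, we take this step to be exact. The laws $\mu$ in our counterexamples have bounded densities and bounded supports. Each is therefore the terminal law of such an SDE (Föllmer, 1985).

**Notation.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $\phi:\mathcal X\to\mathbb B$ is a known feature map. We call $u\in\mathbb R^d$ a *head* and write
$$w_u(x)=\exp(\langle u,\phi(x)\rangle/\alpha).$$
We set $\iota=\log(3K/\alpha)$ and use $c,C$ for positive universal constants. All proofs are in Appendix A.

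## 4 Problem Statement: Fine-Tuning with an Unknown Feasible Set

There is an unknown measurable feasible set $F\subseteq\mathcal X$ and an unknown $\theta^\star\in\mathbb B$. The reward is $r=\langle\theta^\star,\phi\rangle\in[0,1]$ on $F$, and $r=0$ elsewhere. A query reveals $s_i=\mathbf 1\{x_i\in F\}$. If $s_i=1$, it also reveals $y_i$, equal to $r(x_i)$ plus conditionally 1-sub-Gaussian noise.

**Assumption 1 (Leak $\varepsilon$ at margin $L$).** For some $\varepsilon\in[0,1)$ and $L\ge1$, we have $p[w_u](F^c)\le\varepsilon$ whenever $\|u\|\le L$.

The linear setting of Uehara et al. is the case $\varepsilon=0$. For $L=1$, the assumption says that each model one might be asked to deploy is mostly feasible.

**Example 1 (Scattered errors).** Let $z_0=\mathbb E_\mu[\phi\mid F]$, and suppose $\mathbb E_\mu[e^{\langle v,\phi-z_0\rangle}\mid F^c]\le e^{\|v\|^2/(2d)}$ for all $v$. By Jensen's inequality, a head of norm at most $L$ multiplies the odds of infeasibility by at most $\exp(L^2/(2\alpha^2d))$.

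We keep the value $J_\alpha(p)=\mathbb E_p[r]-\alpha\,\mathrm{KL}(p\|\mu)$ of Uehara et al. Their regret, in cumulative form, is
$$\mathrm{Reg}_K=\mathbb E\sum_{i=1}^K\Big(\max_\pi J_\alpha(\pi)-J_\alpha(p^{(i)})\Big).$$
Since an arbitrary $F$ cannot be learned, this quantity contains an unavoidable term of order $\varepsilon K$ (Corollary 1). That term does not tell us whether the usable designs become optimal. We therefore also evaluate the samples that survive, $q^{(i)}=p^{(i)}(\cdot\mid F)$. The best distribution on $F$ is $p^\star=p[w_{\theta^\star}](\cdot\mid F)$, and the *feasible regret* is
$$\mathrm{Reg}^F_K=\mathbb E\sum_{i=1}^K\big(J_\alpha(p^\star)-J_\alpha(q^{(i)})\big)=\alpha\,\mathbb E\sum_{i=1}^K\mathrm{KL}(q^{(i)}\|p^\star).$$
A round with $p^{(i)}(F)=0$ costs $+\infty$.

## 5 Algorithm

TRIO fine-tunes on a soft maximum of three components: a base head, a scout and a committee. It does not need to know $\varepsilon$. Let $\mathcal N\subset\mathbb B$ be an $(\alpha/K)$-net of $\mathbb B$ with $|\mathcal N|\le e^{d\iota}$.

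> **Algorithm 1: TRIO**
>
> **Require:** $\alpha,L,K$ and the pre-trained model. Set $a_1(\theta,B)=1$ for $(\theta,B)\in\mathcal N\times[K]$.
>
> For $i=1,\dots,K$:
>
> 1. Compute the confidence set $\mathcal C_i$ and the uncertain region $U_i$ (Section 5.2).
> 2. *Base head:* $c_i=\arg\min_{\theta\in\mathcal C_i}\|\theta\|$.
> 3. *Scout:* choose $u_i$ maximizing $\int_{U_i}w_u\,d\mu$ over $u\in c_i+L(\mathcal C_i-c_i)$.
> 4. *Committee:* form the distribution $\rho_i(\theta,B)\propto\mathbf 1\{\theta\in\mathcal C_i\}\,a_i(\theta,B)/B$.
> 5. Fine-tune to $p^{(i)}=p[W_i]$, where $W_i=\frac13\big(w_{c_i}+w_{u_i}+\sum_{\theta,B}\rho_i(\theta,B)w_\theta\big)$.
> 6. Query $x_i\sim p^{(i)}$. If $x_i\notin F\cap U_i$, set $a_{i+1}=a_i$. Otherwise set
> $$a_{i+1}(\theta,B)=a_i(\theta,B)\Big(1+\frac{G_i^{\theta,B}(x_i)-1}{2B}\Big),\qquad G_i^{\theta,B}=\frac{\min\{w_\theta,Bw_{c_i}\}}{3W_i}.$$
>
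> If $\mathcal C_i\cap\mathcal N$ is ever empty, use $W_i=1$ from then on.

### 5.1 Data Collection Phase (Line 6)

Infeasible queries are discarded. A feasible query in the uncertain region is evidence that this part of the design space is worth visiting. Line 6 promotes the heads that would have made it likely, using importance weights clipped at level $B$.

### 5.2 Reward Model Update (Line 1)

With $\lambda=3d\iota$, we run ridge regression on the feasible queries:
$$\Sigma_i=\lambda I+\sum_{j<i}s_j\phi(x_j)\phi(x_j)^\top,\qquad\hat\theta_i=\Sigma_i^{-1}\sum_{j<i:\,s_j=1}\phi(x_j)y_j.$$
Starting from $\mathcal C_0=\mathbb B$, define
$$\mathcal C_i=\{\theta\in\mathcal C_{i-1}:\|\theta-\hat\theta_i\|_{\Sigma_i}\le3\sqrt\lambda\},\qquad g_i=6\sqrt\lambda\,\|\phi\|_{\Sigma_i^{-1}},\qquad U_i=\{g_i>\alpha/2\}.$$

### 5.3 Diffusion Model Update (Lines 2–5)

The weight $W_i$ is a mixture of the functions $w_u$. This form is forced if a surrogate is to be safe for every pre-trained model.

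**Theorem 1 (Surrogates that preserve feasibility).** *Fix $\varepsilon\in(0,1)$, $L\ge1$ and a continuous $V:\mathbb B\to(0,\infty)$. The following are equivalent.*

1. *$p[V\circ\phi](F^c)\le\varepsilon$ for every $(\mathcal X,\phi,\mu,F)$ satisfying Assumption 1.*
2. *$V(z)=\int e^{\langle u,z\rangle/\alpha}\rho(du)$ for a finite positive measure $\rho$ on $L\mathbb B$.*

The UCB surrogate $\langle\hat\theta,z\rangle+C\|z\|_{\Sigma^{-1}}$ is not differentiable at zero, so it fails this test at every margin.

The choice of heads is what makes TRIO explore. The scout exaggerates a plausible disagreement with $c_i$ by a factor $L$. Because $c_i$ has minimum norm, the scout still lies in $L\mathbb B$. A design that the true reward favors over $c_i$ by a factor $B$ is favored by $B^L$ after extrapolation. So the scout either finds feasible uncertain designs, or certifies that designs favored by more than $B$ have mass $O(\varepsilon B^{1-L})$. The committee handles the remaining designs at total cost $O(Bd\iota)$. Balancing the two costs gives the exponent $1/L$.

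## 6 Regret Guarantees

**Theorem 2 (Regret guarantee).** *Under Assumption 1, TRIO satisfies $p^{(i)}(F^c)\le\varepsilon$ in every round, and*
$$\mathrm{Reg}^F_K\le\frac{C}{1-\varepsilon}\Big(\underbrace{\frac{L^2d^2\iota^2}{\alpha}}_{\text{statistical error}}+\underbrace{\alpha\,(d\iota)^{1-1/L}(\varepsilon K)^{1/L}}_{\text{price of leakage}}\Big).$$

For every $L>1$ the bound is sublinear, even if most samples are infeasible. It is polylogarithmic when $L=\log K$. The original regret is controlled as well.

**Corollary 1 (Original regret).** *Let $\varepsilon\le1/2$. TRIO with $L=1$ has $\mathrm{Reg}_K\le C(d^2\iota^2/\alpha+\varepsilon K)$. If $\alpha\le1/4$, then at any margin every algorithm has $\mathrm{Reg}_K\ge\varepsilon K/2$ on some instance.*

The price of leakage in Theorem 2 cannot be removed, even with noiseless feedback and full knowledge of $\mu$.

**Theorem 3 (The exponent is optimal).** *Let $\varepsilon\in(0,1)$ and $L\ge1$. Let $S$ be an integer with $8^L\le2S\le e^{L/\alpha}$, and let $d\ge129\log^2(2S)$. There is a pair $(\mu,\phi)$ with the following property. Suppose an algorithm makes at most $S$ infeasible queries in expectation for every $(F,\theta^\star)$ satisfying Assumption 1. Then for one such $(F,\theta^\star)$,*
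$$\mathrm{Reg}^F_K\ge c\,\alpha\,\varepsilon K\,S^{1/L-1}.$$

Taking $S=\lceil\varepsilon K\rceil$, a budget that TRIO meets, gives $c\,\alpha(\varepsilon K)^{1/L}$. The dimension required is only polylogarithmic, so this matches the second term of Theorem 2 in $\alpha$, $\varepsilon$ and $K$ up to logarithms, for $\varepsilon\le1/2$.

Taking $S=K$ places no restriction on the algorithm. For example, fix $L$ and let $\varepsilon=1/2$, $\alpha=L/\log(2K)$ and $d=\lceil129\log^2(2K)\rceil$. The minimax feasible regret is then $K^{1/L+o(1)}$.

We next show why Line 3 consults the pre-trained model.

**Definition 1 (Blind rule).** A rule is *blind* if $p^{(i)}=p[e^{h_i/\alpha}]$, where the bounded surrogate $h_i$ is computed from $\phi$, the earlier queries and responses, and private randomness.

SEIKO with fixed features is blind for any uncertainty oracle and any proximal weights $\beta_i$. Indeed, its iterates correspond to
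$$h_{i+1}=\frac{\alpha(\hat r^{(i)}+\hat g^{(i)})+\beta_ih_i}{\alpha+\beta_i}.$$
Greedy fine-tuning and Thompson sampling are also blind. So are variants that add a feasibility penalty learned from the queries.

**Theorem 4 (Blind rules fail).** *Let $k=\min\{1/\alpha,\,d/(4L^2)\}\ge40$, $\varepsilon=e^{-k/8}$ and $K\le e^{k/8}$. There is a feature map such that, for every blind rule, some noiseless instance satisfying Assumption 1 has*
$$\mathrm{Reg}_K\ge\alpha kK/5.$$

For $L=1$, $\alpha\le1/40$ and $d=\lceil4/\alpha\rceil$, the leak is $e^{-1/(8\alpha)}$. Every blind rule has regret at least $K/5$ up to horizon $e^{1/(8\alpha)}$. On the same instances, TRIO has regret $O(d^2\iota^2/\alpha)$.

The quantity $d/L^2$ is the right one, because a different bonus attains it.

**Theorem 5 (A safe bonus).** *Suppose Assumption 1 holds with $L\ge13$. Let $m=\min\{(L-1)/6,\,2\sqrt d\}$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. Consider the blind rule*
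$$h_i=\langle c_i,\phi\rangle+\alpha\log\mathbb E_\omega\exp(m\,\omega_1g_i/\alpha),$$
*with $h_i=0$ if $\mathcal C_i$ is empty. It satisfies $p^{(i)}(F^c)\le\varepsilon$ in every round, and*
$$\mathrm{Reg}^F_K\le\frac{C\,e^{169d/L^2}}{1-\varepsilon}\cdot\frac{d^2\iota^2}{\alpha}.$$

This bonus is a fixed scalar function of the usual UCB width. When $L\gtrsim\sqrt d$, leakage costs it only the factor $1/(1-\varepsilon)$.

**Remark 1 (Unreported infeasibility).** In Uehara et al., an infeasible query returns only a noisy zero. The separation persists in that model. Run TRIO with $L=1$ and treat every query as feasible. With probability at least $1-\varepsilon K$ the run is unchanged, and each round costs at most 3. The extra regret is at most $3\varepsilon K^2$, which is bounded for $K\le\varepsilon^{-1/2}$.

**Remark 2 (Computation).** TRIO saves feedback, but it is not a polynomial-time algorithm. The proof of Theorem 4 counts only draws. It therefore also covers rules that draw extra, unqueried samples from arbitrary fine-tuned models, with at most $e^{k/8}$ draws in total. With sample access alone, an exponential cost is unavoidable, and TRIO pays it in computation rather than in experiments.

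## 7 Conclusion

A model that is safe to fine-tune on every candidate reward need not be safe to explore with. Once it leaks, the attainable regret depends on how far the KL weight can be lowered before feasibility is lost. A margin $L$ gives regret exponent $1/L$, while methods that ignore the pre-trained model when building their surrogate need a margin of about $\sqrt d$.

Our results are theoretical and assume linear rewards and exact planning. The optimal polynomial dependence on $d$ remains open, as does the rate for a constant leak when infeasibility is not reported.

## A Proofs

### A.1 Preliminary

For $\omega$ uniform on the unit sphere and $t\ge0$, we use the standard bounds
$$\mathbb Ee^{t\omega_1}\le e^{t^2/(2d)},\qquad\mathbb P(\omega_1\ge t)\le e^{-dt^2/2}.\tag{1}$$
Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^\star$, so that $w_{\theta^\star}\le e\,w_{\theta^\circ}$. Let $\mathcal E_i=\{\theta^\star,\theta^\circ\in\mathcal C_i\}$. These events decrease with $i$, and $\mathcal E_i$ is determined before query $i$.

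**Lemma 1.** *However the queries are chosen:*

*(a) $\mathbb P(\mathcal E_K)\ge1-1/K$.*

*(b) $\sum_is_ig_i(x_i)^2\le\Gamma:=216d^2\iota^2$. In particular, at most $4\Gamma/\alpha^2$ rounds have $x_i\in F\cap U_i$.*

*(c) For $\theta,\theta'\in\mathcal C_i$, we have $|\langle\theta-\theta',\phi\rangle|\le g_i$ and $\|c_i+L(\theta-c_i)\|\le L$.*

*Proof.* For $i\le K+1$, put $D_i=\log\det(\Sigma_i/\lambda)\le d\log(1+K)\le d\iota$. Apply Theorem 2 of Abbasi-Yadkori et al. (2011) to the vectors $s_j\phi(x_j)$. With probability at least $1-1/K$, for all $i$,
$$\|\hat\theta_i-\theta^\star\|_{\Sigma_i}\le\sqrt{2\log K+D_i}+\sqrt\lambda\le2\sqrt\lambda.$$
For $i\le K$ we also have $\|\theta^\circ-\theta^\star\|_{\Sigma_i}\le\sqrt{\lambda+K-1}/K\le\sqrt\lambda$. This proves (a).

Since $\lambda\ge1$, their Lemma 11 gives $\sum_is_i\|\phi(x_i)\|^2_{\Sigma_i^{-1}}\le2D_{K+1}$. This proves (b).

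The first claim of (c) is Cauchy–Schwarz. For the second, $c_i$ is the projection of $0$ onto the convex set $\mathcal C_i$, so $\langle c_i,\theta-c_i\rangle\ge0$. Hence
$$\|c_i+L(\theta-c_i)\|^2\le L^2\big(\|c_i\|^2+2\langle c_i,\theta-c_i\rangle+\|\theta-c_i\|^2\big)=L^2\|\theta\|^2\le L^2.\qquad\square$$

**Lemma 2.** *Suppose Assumption 1 holds and $p^{(i)}=p[W_i]$, where each $W_i$ is an average of functions $w_u$ with $\|u\|\le L'$, and $1\le L'\le L$. Put $\Delta_i=\log(w_{\theta^\star}/W_i)$ and $\psi(t)=e^t-1-t$. Then $p^{(i)}(F^c)\le\varepsilon$, and*
$$\mathrm{Reg}^F_K\le4L'+\alpha\,\mathbb E\sum_i\mathbf 1_{\mathcal E_i}\mathbb E_{q^{(i)}}[\psi(\Delta_i)].\tag{2}$$
*Moreover, for nonnegative functions $\chi_i$ determined before query $i$,*
$$\mathbb E\sum_i\mathbb E_{q^{(i)}}[\chi_i]\le\frac1{1-\varepsilon}\,\mathbb E\sum_is_i\chi_i(x_i).\tag{3}$$

*Proof.* The inequality $\int_{F^c}w\,d\mu\le\varepsilon\int w\,d\mu$ is linear in $w$, so it passes to averages. This gives feasibility. Then (3) holds because $s_i\chi_i(x_i)$ has conditional mean $p^{(i)}(F)\,\mathbb E_{q^{(i)}}[\chi_i]$.

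Since $dp^\star/dq^{(i)}\propto e^{\Delta_i}$,
$$\mathrm{KL}(q^{(i)}\|p^\star)=\log\mathbb E_{q^{(i)}}e^{\Delta_i}-\mathbb E_{q^{(i)}}\Delta_i\le\mathbb E_{q^{(i)}}\psi(\Delta_i).$$
Also $|\Delta_i|\le2L'/\alpha$, so the equality shows that every round costs at most $4L'$. By Lemma 1(a), the rounds in which $\mathcal E_i$ fails contribute at most $4L'$ in expectation. $\square$

### A.2 Proof of Theorem 1

Statement 2 implies statement 1 by the linearity used in Lemma 2.

For the converse, write $e_u(z)=e^{\langle u,z\rangle/\alpha}$. The mixtures of $\{e_u:\|u\|\le L\}$ by finite positive measures form a convex cone in $C(\mathbb B)$. This cone is closed: the mass of a mixing measure is the function's value at $0$, and bounded sets of measures on $L\mathbb B$ are weakly relatively compact.

Suppose $V$ lies outside the cone. The Hahn–Banach and Riesz theorems give a signed measure $\xi$ on $\mathbb B$ with
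$$\int e_u\,d\xi\ge0\quad\text{for all }\|u\|\le L,\qquad\int V\,d\xi<0.$$
Adding a small multiple of Lebesgue measure makes the first inequality uniformly strict and preserves the second. The functions involved are uniformly equicontinuous. After shrinking $\xi$ slightly toward the origin and mollifying, we may therefore assume it has a bounded density.

Take $\phi(x)=x$ on $\mathbb B$. Let $F$ be the set where this density is positive, and let $\mu\propto\xi^+/\varepsilon+\xi^-/(1-\varepsilon)$. For any positive continuous $w$,
$$p[w](F^c)\le\varepsilon\iff\int w\,d\xi\ge0.$$
So Assumption 1 holds, but $p[V](F^c)>\varepsilon$. $\square$

### A.3 Proof of Theorem 2

By Lemma 1(c), all heads lie in $L\mathbb B$. Thus Lemma 2 applies with $L'=L$ and gives feasibility.

Let $B$ be the least positive integer with $B^L\ge\varepsilon K/(d\iota)$. Then $B\le K$ and $B\le1+(\varepsilon K/(d\iota))^{1/L}$. Write $G_i=G_i^{\theta^\circ,B}$. In Steps 1 and 2 we work on $\mathcal E_i$.

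**Step 1: reduction to the uncertain region.** Every head $u$ in $W_i$ satisfies $|\langle u-\theta^\star,\phi\rangle|\le Lg_i$. For the scout $u=c_i+L(\theta-c_i)$, this follows from
$$u-\theta^\star=(L-1)(\theta-c_i)+(\theta-\theta^\star).$$
Hence $|\Delta_i|\le Lg_i/\alpha$.

Outside $U_i$, the bound $W_i\ge w_{c_i}/3$ gives $\Delta_i\le\log3+1/2<1.6$. We have $\psi(t)\le t^2$ for $t\le1.6$, and $\psi(t)\le e^t$ for $t\ge0$. Therefore
$$\psi(\Delta_i)\le L^2g_i^2/\alpha^2+\mathbf 1_{U_i}\,w_{\theta^\star}/W_i.\tag{4}$$

**Step 2: the scout.** Let $u^\star=c_i+L(\theta^\star-c_i)$, so that $w_{u^\star}=w_{\theta^\star}(w_{\theta^\star}/w_{c_i})^{L-1}$. Splitting according to whether $w_{\theta^\star}\le Bw_{c_i}$ gives
$$w_{\theta^\star}\le e\min\{w_{\theta^\circ},Bw_{c_i}\}+B^{1-L}w_{u^\star}=3e\,G_iW_i+B^{1-L}w_{u^\star}.$$
Let $Z_i=\int_FW_i\,d\mu$. Since $u^\star$ is a candidate in Line 3,
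$$\int_{F\cap U_i}w_{u^\star}\,d\mu\le\int_{U_i}w_{u_i}\,d\mu\le3\int_{U_i}W_i\,d\mu\le3Z_i\Big(q^{(i)}(U_i)+\frac\varepsilon{1-\varepsilon}\Big).$$
Combining these two bounds with (4), and using $B^{1-L}\le1$,
$$\alpha\,\mathbb E_{q^{(i)}}\psi(\Delta_i)\le\mathbb E_{q^{(i)}}\Big[\frac{L^2g_i^2}\alpha+3\alpha\mathbf 1_{U_i}(eG_i+1)\Big]+\frac{3\alpha B^{1-L}\varepsilon}{1-\varepsilon}.\tag{5}$$

**Step 3: the committee.** The definition of $W_i$ gives $0\le G_i^{\theta,b}\le b$ and $\sum_{\theta,b}\rho_i(\theta,b)G_i^{\theta,b}\le1$. So the weights stay positive. An update changes the total weight of the pairs with $\theta\in\mathcal C_i$ by
$$\frac12\sum_{\theta\in\mathcal C_i\cap\mathcal N,\;b\in[K]}\frac{a_i(\theta,b)}b\big(G_i^{\theta,b}(x_i)-1\big)\le0.$$
The sets $\mathcal C_i$ are nested. Hence on $\mathcal E_i$ we have $a_{i+1}(\theta^\circ,B)\le K|\mathcal N|\le e^{2d\iota}$.

For $G\in[0,B]$, the number $z=(G-1)/(2B)$ satisfies $|z|\le1/2$ and $z^2\le(G+1)/(4B)$. Thus
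$$\log(1+z)\ge z-z^2\ge\frac{G-3}{4B}.$$
Let $I$ be the set of rounds in which $\mathcal E_i$ holds and $x_i\in F\cap U_i$. Taking the logarithm of the weight of $(\theta^\circ,B)$ after the last such round gives
$$\sum_{i\in I}G_i(x_i)\le3|I|+8Bd\iota.\tag{6}$$

**Step 4: summation.** Insert (5) into (2). Then apply (3), (6) and Lemma 1(b), which gives $|I|\le4\Gamma/\alpha^2$. We obtain
$$\mathrm{Reg}^F_K\le4L+\frac1{1-\varepsilon}\Big(\frac{(L^2+110)\Gamma}\alpha+66\,\alpha Bd\iota+3\alpha B^{1-L}\varepsilon K\Big).$$
By the choice of $B$,
$$B^{1-L}\varepsilon K\le Bd\iota\le d\iota+(d\iota)^{1-1/L}(\varepsilon K)^{1/L}.$$
This proves the theorem. $\square$

### A.4 Proof of Corollary 1

**Upper bound.** Let $\delta=p^{(i)}(F^c)\le\varepsilon$. Since $dp^{(i)}/d\mu\le e^{2/\alpha}$,
$$\mathrm{KL}(p^{(i)}\|\mu)\le(1-\delta)\,\mathrm{KL}(q^{(i)}\|\mu)+2\delta/\alpha.$$
As $J_\alpha\le1$, it follows that $J_\alpha(p^{(i)})\ge(1-\delta)J_\alpha(q^{(i)})-2\delta\ge J_\alpha(q^{(i)})-3\varepsilon$.

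Since $r\ge0$ and $\mu(F^c)\le\varepsilon$, the Gibbs variational formula gives
$$\max_\pi J_\alpha(\pi)=\alpha\log\Big(\int_Fe^{r/\alpha}d\mu+\mu(F^c)\Big)\le J_\alpha(p^\star)+\alpha\log\frac1{1-\varepsilon}.$$
Hence $\mathrm{Reg}_K\le\mathrm{Reg}_K^F+5\varepsilon K$, and Theorem 2 applies.

**Lower bound.** Let $\phi\equiv\theta^\star$ be a unit vector, so that $p[w_u]=\mu$ for all $u$. Split $\mu$ into $M$ cells of equal mass, and make $\lfloor\varepsilon M\rfloor$ uniformly chosen cells infeasible. Then $\max J_\alpha\ge1+\alpha\log(1-\varepsilon)\ge1-0.35\varepsilon$.

Given any history, at most $K$ cells have been visited. Every other cell has conditional mean reward at most $\bar r=(M-\lfloor\varepsilon M\rfloor)/(M-K)$. By the Gibbs formula, the conditional mean of $J_\alpha(p^{(i)})$ is at most $\alpha\log(e^{\bar r/\alpha}+Ke^{1/\alpha}/M)$. This tends to $1-\varepsilon$ as $M\to\infty$, so a large $M$ gives the claim. $\square$

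### A.5 Proof of Theorem 3

We need many directions whose total weight no single head can raise by more than a constant factor.

**Lemma 3.** *There is a universal $C_0\ge1$ with the following property. If $N\ge8$, $\ell=\log N$ and $d\ge129\ell^2$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^d$ such that $\sum_je^{\langle z,v_j\rangle}\le C_0N$ for all $\|z\|\le\ell$.*

*Proof.* By working in a subspace, we may take $d=\lceil128\ell^2\rceil$. Draw the $v_j$ independently and uniformly from the sphere.

By (1), a given pair has inner product above $1/8$ with probability at most $e^{-\ell^2}\le N^{-2}$. So with probability at least $1/2$, all distinct pairs satisfy $\|v_j+v_{j'}\|\le3/2$. In that case, for each $\|z\|\le\ell$, at most one term of the sum exceeds $N^{3/4}$. That term is at most $N$.

Let $\mathcal Z\subset\ell\mathbb B$ be a 1-net of size at most $(3\ell)^d$. For $z\in\mathcal Z$, put $Y_j=\min\{1,N^{-3/4}e^{\langle z,v_j\rangle}\}$. By (1),
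$$\mathbb Ee^{Y_j}\le1+(e-1)N^{-3/4}e^{1/256}\le\exp(2N^{-3/4}).$$
By Markov's inequality and a union bound, with probability at least $3/4$ we have $\sum_jY_j\le2N^{1/4}+\log(4|\mathcal Z|)$ for all $z\in\mathcal Z$.

On both events, every $z\in\mathcal Z$ satisfies
$$\sum_je^{\langle z,v_j\rangle}\le3N+N^{3/4}\big(\log4+d\log(3\ell)\big)\le CN.$$
Passing from the net to the whole ball costs a factor $e$. $\square$

**Construction.** Put $N=2S$, $k=(\log N)/L\le1/\alpha$ and $\eta=\varepsilon/(C_0N)$. Take disjoint cubes $X_0,\dots,X_N$. Let $\mu$ be uniform on each, with $\mu(X_j)=\eta\,\mu(X_0)$ for $j\ge1$. Set $\phi=0$ on $X_0$ and $\phi=\alpha kv_j$ on $X_j$.

For $\|u\|\le L$, Lemma 3 gives
$$p[w_u](X_0^c)\le\eta\sum_je^{\langle ku,v_j\rangle}\le\varepsilon.$$
So Assumption 1 holds whenever $F\supseteq X_0$.

**Indistinguishability.** Use noiseless feedback, and first run the algorithm with $F=X_0$. It visits at most $S$ of the other cubes in expectation. Hence some $X_j$ is never visited with probability at least $1/2$.

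Now consider the two instances with $F=X_0\cup X_j$ and $\theta^\star\in\{v_j,0\}$. All three runs can be coupled to agree until $X_j$ is visited. So with probability at least $1/2$, the last two runs have the same $q^{(i)}$ in all $K$ rounds.

**Cost.** Let $P$ and $Q$ be the optimal feasible laws of these two instances. Since $\eta e^k\le1$ and $e^k\ge8$,
$$P(X_j)=\frac{\eta e^k}{1+\eta e^k}\ge\frac{\eta e^k}2,\qquad Q(X_j)\le\eta\le\frac{P(X_j)}4.$$
For any $q$, Jensen's inequality gives
$$\mathrm{KL}(q\|P)+\mathrm{KL}(q\|Q)\ge-2\log\!\int\!\sqrt{dP\,dQ}\ \ge\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\ge\frac{P(X_j)}4\ge\frac{\eta e^k}8.$$
So one of the two instances has
$$\mathrm{Reg}_K^F\ge\frac{\alpha K\eta e^k}{32}\ge\frac{\alpha\varepsilon K\,S^{1/L-1}}{64C_0}.\qquad\square$$

### A.6 Proof of Theorem 4

**Construction.** Let $\mathcal X=\mathbb R^d$. Set $\phi=0$ on $\mathbb B$ and $\phi(x)=\alpha kx/\|x\|$ elsewhere. Let $\kappa_0$ be uniform on $\mathbb B$, and let $\kappa$ be uniform on the shell $1<\|x\|<2$.

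For a unit vector $v$, let $A_v$ be the part of the shell where $\langle x,v\rangle\ge\frac34\|x\|$, and let $\kappa_v=\kappa(\cdot\mid A_v)$. By (1), $\kappa(A_v)\le e^{-9d/32}\le e^{-k}$. Instance $v$ is
$$\mu_v\propto\kappa_0+e^{-k/4}\kappa+e^{-k/2}\kappa_v,\qquad F=\mathbb B\cup A_v,\qquad\theta^\star=v.$$

Assumption 1 holds because, for $\|u\|\le L$,
$$p[w_u](F^c)\le e^{-k/4}\int w_u\,d\kappa\le e^{-k/4+k^2L^2/(2d)}\le e^{-k/8}.$$
Also $d\kappa_v/d\mu_v\le3e^{k/2}$, so
$$\max_\pi J_\alpha(\pi)\ge J_\alpha(\kappa_v)\ge\alpha(k/4-\log3).\tag{7}$$

**The valuable region is not found.** Draw $v$ uniformly from the sphere. Consider a reference run with pre-trained law proportional to $\kappa_0+e^{-k/4}\kappa$ and feasible set $\mathbb B$. Its weights $W_i=e^{h_i/\alpha}$ and its queries are independent of $v$.

Given the same history and randomness, a blind rule chooses the same $W_i$ on instance $v$. Its sampling law there is a mixture of the reference sampling law and a law on $A_v$. The second component has weight at most
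$$e^{-k/4}\,\frac{\int W_i\,d\kappa_v}{\int W_i\,d\kappa}.$$
By rotational symmetry $\mathbb E_v\kappa_v=\kappa$, so this bound has mean $e^{-k/4}$ along the reference run. Each reference query lies in $A_v$ with probability at most $e^{-k}$.

Responses agree outside $A_v$. We can therefore couple the two runs until the second component is selected or a reference query falls in $A_v$. It follows that the run on instance $v$ visits $A_v$ with probability at most
$$K(e^{-k/4}+e^{-k})\le2e^{-k/8}.$$

**Cost.** Since $J_\alpha(p)\le\mathbb E_p[r]\le\alpha k\,p(A_v)$, we get $\mathbb EJ_\alpha(p^{(i)})\le2\alpha ke^{-k/8}$. With (7) and $k\ge40$, the regret averaged over $v$ is at least
$$\alpha kK\Big(\frac14-\frac{\log3}k-2e^{-k/8}\Big)\ge\frac{\alpha kK}5.\qquad\square$$

### A.7 Proof of Theorem 5

By rotational symmetry, $W_i=e^{h_i/\alpha}$ is the average of $w_u$ over $u=c_i+6m\sqrt\lambda\,\Sigma_i^{-1/2}\omega$. These heads have norm at most $L'=1+6m\le\min\{L,13\sqrt d\}$. So Lemma 2 applies and gives feasibility.

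Write $\omega=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Since $m\ge2$, the independent events $\gamma_1\ge2\sqrt d/m$ and $\sum_{j\ge2}\gamma_j^2\le2d$ together imply $\omega_1\ge1/m$. The second event has probability at least $1/2$. For the first, we use $\mathbb P(\gamma_1\ge a)\ge(2\pi)^{-1/2}e^{-(a+1)^2/2}\ge e^{-a^2}/7$ for $a\ge0$. Hence
$$\mathbb P(\omega_1\ge1/m)\ge1/M,\qquad M:=14e^{4d/m^2}\le14e^{1+169d/L^2}.$$

Fix $x$, and put $t=g_i(x)/\alpha$ and $b=\log\mathbb Ee^{m\omega_1t}$. The last display, Jensen's inequality and (1) give
$$\max\{0,\,t-\log M\}\le b\le2t^2.$$
On $\mathcal E_i$ we have $|\Delta_i+b|\le t$. There are two cases.

- If $\Delta_i\ge0$, then $\Delta_i\le\min\{t,\log M\}$, so $\psi(\Delta_i)\le Mt^2/2$.
- If $\Delta_i<0$, then $|\Delta_i|\le t+2t^2$, so $\psi(\Delta_i)\le\min\{|\Delta_i|,\Delta_i^2/2\}\le9t^2/2$.

In both cases $\psi(\Delta_i)\le Mg_i^2/\alpha^2$. By (2), (3) and Lemma 1(b),
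$$\mathrm{Reg}^F_K\le52\sqrt d+\frac{M\Gamma}{(1-\varepsilon)\alpha}.\qquad\square$$
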